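# The Price of Weak Components in High Dimensional CP Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for the CP decomposition of a noisy non-orthogonal tensor suggest that each basis vector can be estimated as accurately as in the rank-one model. These bounds are proved when all components exceed the noise level. We show that this requirement cannot be dropped, and we find the exact cost of dropping it. For a $p\times d\times d$ tensor of rank $r$, with $p$ and $r$ fixed, the minimax error for the short basis vector of the leading component has order
$$\frac{\sigma}{\lambda_1}\,d^{\frac12-\frac1{2\nu}},\qquad \nu=\min\{2r-1,\ 4+2(r-p)_+\},$$
instead of $\sigma/\lambda_1$. For nearly orthogonal bases the exponent is $1/3$ at rank two and $3/8$ at every higher rank. The rank-one rate returns when the weakest weight reaches order $\sigma\sqrt d$, and not before. This threshold is the same for tensors of every order $N\ge3$, and for $N\ge4$ the error drops by a power of $d$ as it is crossed.

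## 1 Introduction

Tensor data often have one mode that is much shorter than the others, such as the types of relation in a network or the conditions of an experiment. In a CANDECOMP/PARAFAC (CP) decomposition, the basis vectors of this mode describe how each latent component is expressed across a few layers. They have few coordinates, so one hopes to estimate them far more accurately than the long basis vectors.

Consider the model
$$T=T^*+\Psi,\qquad T^*=\sum_{j=1}^r\lambda_j\,a_j\otimes u_j\otimes v_j\in\mathbb R^{p\times d\times d},\tag{1}$$
where $a_j,u_j,v_j$ are unit vectors, $\lambda_j>0$, and $\Psi$ has i.i.d. $N(0,\sigma^2)$ entries. The integers $p,r\ge2$ are fixed and $d$ is large. The target is the short basis vector $a_1$ of the strongest component. An oracle who knows all other parameters estimates it with error of order $\sigma/\lambda_1$.

Han and Zhang (2023) introduced composite PCA (CPCA) and iterative concurrent orthogonalization (ICO) for non-orthogonal CP models. Their error bounds are specific to both the component and the mode. For $a_1$ in (1), the statistical error in their Theorem 6 has order
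$$\frac{\sigma}{\lambda_1}\Big(1+\frac{\sigma d}{\lambda_{\min}}\Big),\qquad\text{under conditions that include }\ \lambda_{\min}\gtrsim\sigma\sqrt d.\tag{2}$$
The weakest weight $\lambda_{\min}$ appears twice in (2), although the target belongs to the strongest component. One might expect both appearances to be removable, since a component of vanishing weight does no harm. We determine how far (2) can be improved.

### 1.1 Our contributions

The term $\sigma d/\lambda_{\min}$ in (2) can be removed (Theorem 3). The condition $\lambda_{\min}\gtrsim\sigma\sqrt d$ is necessary for the oracle rate, however large $\lambda_1$ is (Theorem 1).

Our main result is the minimax rate without this condition (Theorems 1 and 2). It exceeds the oracle rate by the factor $d^{1/2-1/(2\nu)}$, with no logarithmic gap, where
$$\nu=\min\{2r-1,\ 4+2(r-p)_+\}.\tag{3}$$
The first exponents are as follows.

| | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
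|---|---|---|---|---|
| $p\ge r$ | $1/3$ | $3/8$ | $3/8$ | $3/8$ |
| $p=3$ | $1/3$ | $3/8$ | $5/12$ | $7/16$ |
| $p=2$ | $1/3$ | $2/5$ | $3/7$ | $4/9$ |

The first row is the setting of Han and Zhang. The lower bounds apply to all estimators. The matching estimator removes the bias of components that are too weak to be estimated, by orthogonalizing inside Krylov spaces of bounded dimension. Theorem 4 extends the threshold $\sigma\sqrt d$ to all orders.

### 1.2 Related work

For orthogonally decomposable tensors, Auddy and Yuan (2020) bounded the perturbation of each basis vector by a constant times the spectral norm of the perturbation, divided by the weight of its own component. Weak components then play no role. In (1) their bound has order $\sigma\sqrt d/\lambda_1$, which is above all the rates studied here.

Zhang and Xia (2018) found mode-specific optimal rates in the Tucker model. Tang et al. (2025) and Xu and Han (2025) analyzed alternating least squares and Riemannian methods in noisy CP models. These works concern recovery of the whole decomposition and assume that its weakest part is strong enough.

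The closest lower bounds that we know concern weak factors in econometrics. Zhu (2019) showed that a missing entry of a bounded rank-one matrix cannot be estimated consistently below the spectral threshold, and that possible weak factors prevent adaptive inference. Armstrong, Weidner and Zeleneev (2022) reduced the bias caused by weak factors in panel regression. To our knowledge, the exponents given by (3) are new.

Several of our tools are standard. We use two priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999), the relation between moments and tridiagonal matrices (Golub and Meurant, 2010), and the second moment method for spiked models (Perry et al., 2018). Our successive conditioning is in the spirit of Bolthausen (2014). We also use Gaussian cloning (e.g., Brennan, Bresler and Huleihel, 2018) and the matrix pencil view of CP decomposition (Leurgans, Ross and Abel, 1993).

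### 1.3 Notation and tensor preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\sigma_k$ for the $k$-th largest singular value. The orthogonal projection onto a subspace, or onto the column space of a matrix, is $P_{\mathcal X}$ or $P_U$. The sine of the angle between two lines is $\Delta(a,b)$, which is a metric. The standard basis of $\mathbb R^p$ is $f_1,\dots,f_p$.

Let $\mathrm{mat}_k(T)$ be the mode-$k$ unfolding, and let
$$T[\alpha]=\sum_i\alpha_iT_{i\cdot\cdot}\in\mathbb R^{d\times d},\qquad T(x,y)=\big(x^\top T[f_i]y\big)_{i\le p}\in\mathbb R^p.$$
The matrices $A,U,V$ have columns $a_j,u_j,v_j$. Put $m=\min(p,r)$ and $s=r-m+1$. Then (3) reads
$$\nu=2s+1\ \text{ if }m=2,\qquad \nu=2s+2\ \text{ if }m\ge3.$$

The parameter space $\Theta(\lambda,\mu)$ is defined by three conditions:
$$\lambda_1\ge\lambda,\qquad \mu\le\lambda_j\le\lambda_1/2\quad(j\ge2);\tag{4}$$
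$$\|U^\top U-I_r\|\le\delta,\qquad\|V^\top V-I_r\|\le\delta;\tag{5}$$
$$\begin{cases}\|A^\top A-I_r\|\le\delta&\text{if }r\le p,\\ \sigma_p(A)\ge1/2\ \text{ and }\ \min_{i\ne j}\Delta(a_i,a_j)\ge1/(2r)&\text{if }r>p.\end{cases}\tag{6}$$
For small $\delta$, both cases of (6) give $\sigma_m(A)\ge1/2$ and $\Delta(a_i,a_j)\ge1/(2r)$.

The minimax error $\mathfrak R(\lambda,\mu)$ is the infimum of the $t$ for which some estimator, possibly randomized, satisfies
$$\sup_{\Theta(\lambda,\mu)}\mathbb P\{\Delta(\widehat a,a_1)>t\}\le1/4.$$

Throughout, $\sigma$ and $r$ are known, and
$$0<\delta\le\delta_0,\qquad d\ge d_0,\qquad\lambda\ge C_0\sigma\sqrt d,\qquad0\le\mu\le\lambda/2.$$
Here $\delta_0$ is small and $C_0$ is large, depending only on $p,r$. The constant $d_0$ and generic positive constants $c,C$ may also depend on $\delta$. For tensors of order $N$, all constants may depend on $N$.

## 2 Estimation procedures

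### 2.1 Orthogonalization in Krylov spaces

ICO contracts the data with vectors orthogonal to the estimated nuisance components. We cannot estimate a weak component. We can, however, find a vector that is nearly orthogonal to it, at the price of a large norm.

Let $Z_0,\dots,Z_r$ be independent standard Gaussian tensors with average $\bar Z$. The tensors
$$T^{(t)}=T/(\sigma\sqrt{r+1})+Z_t-\bar Z,\qquad0\le t\le r,$$
are independent and have standard Gaussian noise. In this section and in its proofs, we rescale the weights so that $T^{(t)}=T^*+\Psi^{(t)}$.

Let $x_0,y_0$ be the top left singular vectors of $\mathrm{mat}_2(T^{(0)})$ and $\mathrm{mat}_3(T^{(0)})$. Write $T^{(0)}(x_0,y_0)=\widehat\lambda\,\widehat a^{(0)}$ with $\widehat\lambda\ge0$ and $\|\widehat a^{(0)}\|=1$. Starting from $\mathcal X_0=\mathbb Rx_0$ and $\mathcal Y_0=\mathbb Ry_0$, define
$$\begin{aligned}\mathcal X_{t+1}&=\mathcal X_t+\mathrm{span}\{T^{(t+1)}[\alpha]\,y:\alpha\in\mathbb R^p,\ y\in\mathcal Y_t\},\\ \mathcal Y_{t+1}&=\mathcal Y_t+\mathrm{span}\{T^{(t+1)}[\alpha]^\top x:\alpha\in\mathbb R^p,\ x\in\mathcal X_t\}.\end{aligned}\tag{7}$$
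Set $\mathcal X=\mathcal X_{r-1}$ and $\mathcal Y=\mathcal Y_{r-1}$. Let
$$L=d^{1/(2\nu)},\qquad\tau=K_1L^{\nu-1},\qquad Q(\alpha,y)=\|T^{(r)}[\alpha]y\|^2-d\|y\|^2,$$
where $K_1=K_1(p,r)$ is specified in Section 6.2.

A unit vector $\alpha\in\mathbb R^p$ is *certified* if some $y\in\mathcal Y$ satisfies
$$\|y\|\le2L^{\nu/2-1},\quad\|T^{(r)}(x_0,y)\|\ge\widehat\lambda/2,\quad\sum_{i=1}^pQ(f_i,y)\le3\widehat\lambda^2,\quad Q(\alpha,y)\le3\tau^2,\tag{8}$$
or if the same holds with the two long modes exchanged. The middle two conditions ensure that $y$ retains the leading component. The last says that $T^*[\alpha]$ nearly annihilates $y$.

When too few directions are certified, we use the fact that $T^*[\alpha]$ has rank less than $r$ for $\alpha\perp a_1$. Define the *rank fit*
$$\widehat a^{\rm rk}\in\mathop{\arg\min}_{\|a\|=1,\ \Delta(a,\widehat a^{(0)})\le1/(8r)}\ \ \max_{\alpha\perp a,\ \|\alpha\|=1}\sigma_r\big(P_{\mathcal X}T^{(r)}[\alpha]P_{\mathcal Y}\big).\tag{9}$$

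**Algorithm 1 (arbitrary nuisance weights).**

1. Compute $x_0,y_0,\widehat\lambda,\widehat a^{(0)}$ and the spaces (7).
2. If there are certified $\alpha_1,\dots,\alpha_{p-1}$ with $\sigma_{p-1}(\alpha_1,\dots,\alpha_{p-1})\ge(4pr)^{-p/2}$, return a unit vector orthogonal to them.
3. Otherwise return (9).

**Algorithm 2 (strong nuisance components).** Let $\mathcal X,\mathcal Y$ instead be the top $r$ left singular spaces of $\mathrm{mat}_2(T^{(0)})$ and $\mathrm{mat}_3(T^{(0)})$. Return (9).

The following propositions hold on the event $\Omega$ of Lemma 2 below, which has probability at least $3/4$.

**Proposition 1.** *Every certified $\alpha$ satisfies $|\alpha^\top a_1|\le9\tau/\lambda_1$. Conversely, a unit vector $\alpha$ is certified if some $y\in\mathcal Y$ satisfies*
$$\|y\|\le2L^{\nu/2-1},\qquad\|P_Vy-v_1\|\le1/10,\qquad\|T^*[\alpha]y\|\le\tau.\tag{10}$$

**Proposition 2.** *There is $C_1=C_1(p,r)$ such that, for either algorithm and any $B>0$, the conditions*
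$$\sigma_r(P_{\mathcal X}U)\,\sigma_r(P_{\mathcal Y}V)\ge1/B,\qquad\min_j\lambda_j\ge C_1B\tag{11}$$
*imply $\Delta(\widehat a^{\rm rk},a_1)\le C_1B/\lambda_1$.*

**Proposition 3.** *In Algorithm 1, let $\alpha\perp a_1$ be a unit vector with $\mathrm{rank}\,T^*[\alpha]\le s$. Then either $\alpha$ is certified, or (11) holds with $B=9L^{\nu-1}$.*

Proposition 3 is the main step. Each multiplication in (7) either produces a vector satisfying (10) or reaches one more signal direction, at the cost of a factor $L$ in norm. The rank limits the number of steps.

### 2.2 Algorithm complexity

Apart from the singular vectors, both algorithms use $O(d^2)$ arithmetic operations to form their statistics. The spaces $\mathcal X,\mathcal Y$ have dimension at most $(p+1)^{r-1}$. The searches in (8) and (9) are therefore semialgebraic problems whose size depends only on $p$ and $r$. We have not tried to make the constants practical.

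## 3 Theoretical properties

### 3.1 Third order tensors

**Theorem 1.** *For every $0\le\mu\le\lambda/2$,*
$$\mathfrak R(\lambda,\mu)\ge c\,\frac\sigma\lambda\,\max\Big\{1,\ \min\Big(d^{1/(2\nu)},\ \frac{\sigma\sqrt d}{\mu}\Big)\Big\}^{\nu-1}.$$

**Theorem 2.** *For every parameter in $\Theta(\lambda,0)$, Algorithm 1 satisfies $\Delta(\widehat a,a_1)\le C\sigma d^{1/2-1/(2\nu)}/\lambda_1$ with probability at least $3/4$. Consequently,*
$$\mathfrak R(\lambda,\mu)\asymp\frac\sigma\lambda\,d^{\frac12-\frac1{2\nu}}\qquad\text{for all }\ 0\le\mu\le\sigma d^{\frac12-\frac1{2\nu}}.$$

**Theorem 3.** *If $\mu\ge C_0\sigma\sqrt d$, Algorithm 2 satisfies $\Delta(\widehat a,a_1)\le C\sigma/\lambda_1$ with probability at least $3/4$ on $\Theta(\lambda,\mu)$. Consequently, $\mathfrak R(\lambda,\mu)\asymp\sigma/\lambda$.*

By Theorem 1, the oracle rate is unattainable whenever $\mu=o(\sigma\sqrt d)$.

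**Remark 1 (Meaning of $\nu$).** Heuristically, a chain of $k$ multiplications by the data, starting and ending at the leading component, extracts a signal of size $\ell^k$ from nuisance components of weight $\ell$. Its noise has size $\sigma^kd^{(k-1)/2}$. The integer $\nu$ is the length needed to determine $a_1$. At $k=\nu$, signal and noise balance when $\ell=\sigma d^{1/2-1/(2\nu)}$.

The lower bound embeds two small tensors at random in $\mathbb R^{p\times d\times d}$. Index the standard basis of $\mathbb R^r$ as $e_0,\dots,e_{r-1}$, with index $0$ for the leading component. A *core* is a tensor $S\in\mathbb R^{p\times r\times r}$, with fibers $S_{ij}\in\mathbb R^p$. Put
$$t_j=2j/s-1,\quad b_j=f_1+t_jf_2\quad(0\le j\le s),\qquad b_j=f_{j-s+2}\quad(s<j<r).\tag{12}$$

**Proposition 4.** *Let $\kappa>0$ be sufficiently small in terms of $r$. Let $0<\beta\le1$ and $0<\ell\le\lambda$, and put $\ell_0=2\lambda$ and $\ell_j=\ell$ for $j\ge1$. There are two cores*
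$$S^\iota=\sum_{j=0}^{r-1}\ell_j\,b_j^\iota\otimes w_j^\iota\otimes w_j^\iota,\qquad\iota=0,1,$$
*with the following properties.*

- *(a) $\|b^\iota_j-b_j\|$ and $\|w_j^\iota-e_j\|$ are at most $C(r)\kappa$.*
- *(b) $\Delta(b_0^0,b_0^1)\ge\kappa^{2s+3}\beta^2\ell/(8\lambda)$.*
- *(c) $S^\iota_{ij}=0$ for $|i-j|>1$. Moreover $\|S^\iota_{01}\|=\|S^\iota_{10}\|\le\beta\ell$, and $\|S^\iota_{ij}\|\le2\ell$ for $(i,j)\ne(0,0)$.*
- *(d) $S^0_{ij}=S^1_{ij}$ whenever $i+j\le\nu-2$.*

For $G,H\in\mathbb R^{d\times r}$ with columns $g_i,h_j$, write $S\langle G,H\rangle=\sum_{i,j}S_{ij}\otimes g_i\otimes h_j$.

**Proposition 5.** *Let $\sigma=1$. Let $g_0,h_0$ be fixed unit vectors, and let all other entries of $G,H$ be i.i.d. $N(0,1/d)$. Suppose that two cores satisfy (c) and (d), and that*
$$\ell\le c_*\sqrt d,\qquad\beta^2\ell^\nu\le c_*d^{(\nu-1)/2}\tag{13}$$
*for a sufficiently small $c_*=c_*(p,r)$. Then the laws of $S^0\langle G,H\rangle+\Psi$ and $S^1\langle G,H\rangle+\Psi$ are within $1/4$ in total variation.*

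### 3.2 General high order tensors

Let $2\le r\le p$. Consider the CP model of order $N\ge3$ with dimensions $p\times d\times\cdots\times d$. Assume (4), and assume that the Gram matrix of the basis vectors in every mode is within $\delta$ of $I_r$. Let $\mathfrak R_N(\lambda,\mu)$ be the minimax error for $a_1$.

**Theorem 4.** *(i) If $\mu\le c\sigma\sqrt d$ and $\bar\ell=\max(\mu/\sigma,d^{1/3})$, then*
$$\mathfrak R_N(\lambda,\mu)\ \gtrsim\ \frac\sigma\lambda\,\bar\ell\,\big(d/\bar\ell^{\,3}\big)^{\frac{N-1}{3N-7}}\ \ge\ \frac\sigma\lambda\,d^{\frac{N-3}{3N-7}}.$$
*(ii) If $\mu\ge C_0\sigma\sqrt d$, then $\mathfrak R_N(\lambda,\mu)\le C\sigma/\lambda$.*

Thus $\mathfrak R_N(\lambda,0)\gtrsim\sigma d^{1/3}/\lambda$ at every order. For $N\ge4$, changing $\mu$ by a constant factor near $\sigma\sqrt d$ changes the error by a factor of order at least $d^{1/5}$. Part (ii) makes no computational claim for $N\ge4$.

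### 3.3 Comparison with existing theoretical results

The table lists the errors for $a_1$ in (1) when $r\le p$, up to constants.

| Result | Bases | Weakest weight | Error $\times\,\lambda_1/\sigma$ |
|---|---|---|---|
| Auddy and Yuan (2020) | orthogonal | arbitrary | $\sqrt d$ |
| CPCA, Han and Zhang (2023) | $\delta$ small | arbitrary | $\sqrt d+\delta\lambda_1/\sigma$ |
| ICO, Han and Zhang (2023) | $\delta$ small | $\gtrsim\sigma\sqrt d$ | $1+\sigma d/\lambda_{\min}$ |
| Theorems 1 and 3 | $\delta$ small | $\gtrsim\sigma\sqrt d$ | $1$, optimal |
| Theorems 1 and 2 | $\delta$ small | arbitrary | $d^{1/3}$ if $r=2$, $d^{3/8}$ if $r\ge3$, optimal |

The earlier results allow $p$ and $r$ to grow, which ours do not.

## 4 Final remark

In a non-orthogonal CP model, components that cannot be recovered can still determine the accuracy of the strongest one. For third order tensors we have found their exact worst-case effect. Our bounds do not match in the window $d^{1/2-1/(2\nu)}\ll\mu/\sigma<C_0\sqrt d$. The exact exponents for $N\ge4$, and for growing $p$, also remain open.

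## 5 Analysis in the noiseless case: two CP tensors with a common corner

**Proof of Proposition 4.** In this proof the constants in $O(\cdot)$ depend only on $r$. Let
$$w_0=e_0,\qquad w_1=e_1+\kappa\beta e_0,\qquad w_j=e_j+\kappa e_{j-1}\quad(j\ge2),$$
and take $b_j^0=b_j$ and $w_j^0=w_j$. Then $S^0$ satisfies (a) and (c).

We have $e_s=\sum_{j\le s}z_jw_j$, where $z_0=\beta(-\kappa)^s$ and $z_j=(-\kappa)^{s-j}$ for $j\ge1$. Put $y_j=z_j(\kappa^3\ell/\ell_j)^{1/2}$ for $0\le j\le s$, so that $\|y\|^2\le r\kappa^3$. Take the eigendecomposition
$$\mathrm{diag}(t_0,\dots,t_s)+yy^\top=\sum_{j=0}^st_j'\,q_jq_j^\top\tag{14}$$
with increasing eigenvalues. By Weyl's inequality, $|t_j'-t_j|\le r\kappa^3$. Hence $|t'_j-t_i|\ge1/s$ for $i\ne j$.

Let $q_{ij}$ be coordinate $i$ of $q_j$, with $q_{jj}\ge0$. The eigenvalue equation is
$$(t_j'-t_i)\,q_{ij}=y_i\,y^\top q_j.\tag{15}$$
Substituting (15) for $i\ne j$ into $y^\top q_j=\sum_iy_iq_{ij}$ gives $y^\top q_j=(1+O(\kappa^3))y_jq_{jj}$. Using (15) again,
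$$q_{ij}=O(|y_iy_j|)\ \ (i\ne j),\qquad q_{jj}=1+O(\kappa^3),\qquad t_0'-t_0=(1+O(\kappa^3))\,y_0^2.\tag{16}$$

For $j\le s$ define
$$b_j^1=f_1+t_j'f_2,\qquad w_j^1=\sum_{i\le s}(\ell_i/\ell_j)^{1/2}q_{ij}\,w_i.$$
Since $(\ell_i/\ell_j)^{1/2}|y_iy_j|\le\kappa^3$, (16) proves (a) for these vectors, uniformly in $\lambda/\ell$. It also gives (b), because
$$\Delta(b_0^0,b_0^1)=\frac{|t_0'-t_0|}{\sqrt{2(1+t_0'^2)}}\ge\frac{y_0^2}4=\frac{\kappa^{2s+3}\beta^2\ell}{8\lambda}.$$
By $\sum_jq_jq_j^\top=I$ and (14),
$$\sum_{j\le s}\ell_j\,b_j^1\otimes w_j^1\otimes w_j^1=\sum_{j\le s}\ell_j\,b_j\otimes w_j\otimes w_j+\kappa^3\ell\,f_2\otimes e_s\otimes e_s.$$

If $m=2$, then $s=r-1$ and $S^1$ is now defined. The cores differ only at $(s,s)$, where $i+j=\nu-1$.

If $m\ge3$, keep the components $j>s$ unchanged, except that $b_{s+1}^1=f_3-\kappa f_2$. Then
$$S^1-S^0=\kappa\ell\,f_2\otimes\big(\kappa^2e_s\otimes e_s-w_{s+1}\otimes w_{s+1}\big).$$
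The $(s,s)$ entry cancels. The cores differ only at $(s,s+1)$, $(s+1,s)$ and $(s+1,s+1)$, where $i+j\ge\nu-1$.

In both cases (d) holds, and $S^1$ satisfies (a) and (c) for small $\kappa$. ∎

## 6 Analysis for noisy tensors

### 6.1 Proofs of the lower bounds

We take $\sigma=1$ by scaling. We use Le Cam's argument in the following form. Suppose that two priors each put mass at least $0.99$ on the parameter space, that $a_1$ is constant under each, and that the two laws of $T$ are within $1/4$ in total variation. Then the minimax error is at least half the distance between the two values of $a_1$. Otherwise an estimator would give a test with total error at most $2(0.25+0.01)<3/4$.

**Proof of Proposition 5.** We reveal the dependence on $G$ and $H$ in $s$ rounds, each of which has the same law under both cores. We then compare what remains with pure noise.

**Step 1 (Successive conditioning).** Write $\Psi=\sum_{t<s}(\Psi_t+\Psi_t')+\Psi_s$, with independent summands whose entries are i.i.d. $N(0,\varsigma)$, where $\varsigma=1/(2s+1)$. Fix either core $S$, and let $\mathcal F_0$ be trivial. Given $\mathcal F_t$, define
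$$G_t=\mathbb E[G\mid\mathcal F_t],\qquad\widetilde G_t=G-G_t,\qquad D_t=G_t-G_{t-1},$$
with $G_{-1}=0$. Define $H_t$, $\widetilde H_t$ and $E_t=H_t-H_{t-1}$ in the same way. For $t<s$, let $\mathcal F_{t+1}$ be generated by $\mathcal F_t$ and
$$X_t=S\langle\widetilde G_t,E_t\rangle+\Psi_t,\qquad Y_t=S\langle D_t,\widetilde H_t\rangle+\Psi_t'.$$
Since $\widetilde G_{t-1}=D_t+\widetilde G_t$ and $\widetilde H_{t-1}=E_t+\widetilde H_t$, bilinearity gives $S\langle G,H\rangle+\Psi=M+\xi+\Psi_s$, where
$$M=\sum_{t\le s}S\langle D_t,E_t\rangle+\sum_{t<s}(X_t+Y_t),\qquad\xi=S\langle\widetilde G_s,E_s\rangle+S\langle D_s,\widetilde H_s\rangle+S\langle\widetilde G_s,\widetilde H_s\rangle.$$
The tensor $M$ is $\mathcal F_s$-measurable.

We claim the following for $0\le t\le s$.

1. Given $\mathcal F_t$, the matrices $\widetilde G_t,\widetilde H_t$ are independent. Each has i.i.d. centered Gaussian rows with covariance at most $I/d$. Column $0$ vanishes, and the columns of index greater than $t$ are independent of each other and of the rest.
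2. The columns of $D_t,E_t$ of index greater than $t$ vanish. So does column $0$ if $t\ge1$.
3. The joint law of $G$, $H$ and $(X_i,Y_i)_{i<t}$ is the same under both cores.

These hold for $t=0$. Suppose that they hold for some $t<s$. Given $\mathcal F_t$, the tensor $X_t$ consists of one noisy linear observation of each row of $\widetilde G_t$. The noises are independent, and all rows use the same linear map $J$, with columns
$$J_0=0,\qquad J_i=\sum_{j\le t}S_{ij}\otimes E_te_j\quad(i\ge1).$$
By (c), $J_i=0$ for $i>t+1$. The fibers that occur have $i+j\le2t+1\le\nu-2$, so $J$ is the same for both cores by (d). The same applies to $Y_t$ and $\widetilde H_t$. Gaussian conditioning now gives all three claims for $t+1$.

**Step 2 (Size of the increments).** Let $\Sigma\preceq I/d$ be the row covariance of $\widetilde G_t$. The formula for a Gaussian posterior mean gives
$$\mathbb E\big[\|D_{t+1}\|_{\rm F}^2\mid\mathcal F_t\big]=d\,\mathrm{tr}\big\{\Sigma J^\top(J\Sigma J^\top+\varsigma I)^{-1}J\Sigma\big\}\le\frac{\|J\|_{\rm F}^2}{\varsigma d}.$$
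By (c), $\|J\|^2_{\rm F}\le\beta^2\ell^2$ for $t=0$, and $\|J\|_{\rm F}^2\le C\ell^2\|E_t\|_{\rm F}^2$ for $t\ge1$. The same bounds hold with $D$ and $E$ exchanged. By induction and Markov's inequality, with probability at least $19/20$,
$$\|D_s\|_{\rm F}^2+\|E_s\|_{\rm F}^2\le\omega:=C\beta^2(\ell^2/d)^s\le1.\tag{17}$$

**Step 3 (The remainder).** Condition on $\mathcal F_s$ and assume (17). We apply Lemma 1, taking the columns of $\widetilde G_s,\widetilde H_s$ as the random vectors and those of $D_s,E_s$ as the fixed vectors.

The fiber $S_{00}$ does not occur in $\xi$. For an independent copy $\xi'$, each term of $\langle\xi,\xi'\rangle$ is therefore $O(\ell^2)$ times a product of two inner products, one from each long mode. Every term of $\xi$ has a random factor. In the notation of Lemma 1, one of the two inner products is thus at most $\zeta$ in absolute value, and the other is at most $\max(\omega,\zeta)$. Hence
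$$|\langle\xi,\xi'\rangle|\le C\ell^2(\omega\zeta+\zeta^2)\le C\Big(\frac{\beta^2\ell^{2s+2}}{d^{s+1/2}}+\frac{\ell^2}d\Big)(1+d\zeta^2)\le Cc_*(1+d\zeta^2).$$
The last step uses (13) and $\nu\in\{2s+1,2s+2\}$. Under either core, the conditional law of the data is then within $1/20$ of the law of $M+\Psi_s$.

By claims 2 and 3 and property (d), the two values of $M$ differ by
$$(S^1_{ss}-S^0_{ss})\otimes D_se_s\otimes E_se_s.$$
This is zero if $\nu=2s+2$. If $\nu=2s+1$, its norm is at most $4\ell\omega\le Cc_*$. The two laws of $M+\Psi_s$ are therefore within $1/20$ for small $c_*$. Adding the probability that (17) fails, the total variation distance is at most $4/20$. ∎

**Proof of Theorem 1.** After normalization, the vectors (12) contain an orthonormal set of size $m$ and have pairwise distances $\Delta\ge1/s$. They satisfy (6), and so do all sufficiently small perturbations of them.

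Suppose first that $\mu\le c_*\sqrt d/2$. Take
$$\ell=\max\{2\mu,\ d^{1/2-1/(2\nu)}\},\qquad\beta^2=c_*d^{(\nu-1)/2}/\ell^\nu\le c_*.$$
For large $d$, (13) holds and $4\ell\le\lambda$. Use the priors $T^*=S^\iota\langle G,H\rangle$, where $\kappa$ is a small constant depending on $p,r,\delta$.

With probability tending to one, $G^\top G$ and $H^\top H$ are within $\kappa$ of $I_r$. On this event, Proposition 4(a) shows that the normalized vectors $b_j^\iota,Gw_j^\iota,Hw_j^\iota$ satisfy (5) and (6). Their weights lie in $[\ell_j/2,2\ell_j]$, so (4) holds too. Proposition 5 and Proposition 4(b) give
$$\mathfrak R(\lambda,\mu)\ge c\,\beta^2\ell/\lambda\ge c'\,(\sqrt d/\ell)^{\nu-1}/\lambda,$$
which is the asserted bound.

If $\mu>c_*\sqrt d/2$, it suffices to prove $\mathfrak R\ge c/\lambda$. Take orthonormal $U,V$, weights $\lambda,\lambda/2,\dots,\lambda/2$, and the normalized vectors (12). Rotate $a_1$ by the angle $1/(4\lambda)$. Both parameters belong to $\Theta(\lambda,\mu)$ for large $d$. Their means differ by at most $1/4$ in Frobenius norm, so Le Cam's argument applies. ∎

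**Proof of Theorem 4(i).** Let $n=N-1$ and $\ell=\max(2\mu,d^{1/3})$. Define $\beta$ by $\beta^{3n-4}=c_2d/\ell^3$, where $c_2$ is a small constant. Fix a unit vector $e\in\mathbb R^d$, and let $g_1,\dots,g_n$ be i.i.d. $N(0,(I-ee^\top)/d)$. For $\epsilon=\pm1$ take
$$T^*=(\lambda f_1-\epsilon\ell\beta^nf_2)\otimes e^{\otimes n}+\epsilon\ell f_2\otimes\bigotimes_{k=1}^n(\beta e+\epsilon g_k).$$
If $r>2$, add the fixed terms $\ell f_j\otimes\bar e_j^{\otimes n}$ for $3\le j\le r$, with $e,\bar e_3,\dots,\bar e_r$ orthonormal. They are common to both priors and do not affect the total variation distance. For small $c_2$, both priors lie in the parameter space with probability tending to one. Their values of $a_1$ are at distance of order $\ell\beta^n/\lambda$, which is the first bound claimed.

For $I\subseteq\{1,\dots,n\}$, let $g_I$ be the tensor product with $g_k$ in the positions $k\in I$ and $e$ elsewhere. Then
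$$T^*=\lambda f_1\otimes e^{\otimes n}+\sum_{I\ne\emptyset}\epsilon^{|I|+1}\ell\beta^{n-|I|}f_2\otimes g_I.$$
Split $\Psi$ into $n+1$ independent parts of equal variance. Reveal each term with $|I|=1$ plus its own part of the noise. These observations do not depend on $\epsilon$.

Given them, $g_k$ equals its posterior mean plus a centered Gaussian vector with covariance at most $I/d$. As in Step 2 above, with probability at least $19/20$ all posterior means have squared norm at most
$$\omega=C\ell^2\beta^{2n-2}/d\le\beta^2.$$
Let $\xi$ be the sum of the terms with $|I|\ge2$. Terms with different $I$ are orthogonal. In the notation of Lemma 1, with the posterior means as the fixed vectors, $\zeta\le4$ and
$$|\langle\xi,\xi'\rangle|\le\ell^2\sum_{|I|\ge2}\beta^{2n-2|I|}(\omega+3\zeta)^{|I|}\le C\ell^2(\beta^{2n-4}\omega^2+\zeta^2)\le Cc_2^2+C\ell^2\zeta^2.$$
Since $\ell^2/d$ is small, Lemma 1 puts both conditional laws within $1/20$ of the same Gaussian law. The total variation distance is at most $3/20$, and Le Cam's argument applies.

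Finally, the first bound decreases in $\bar\ell$. Its value at $\bar\ell=\sqrt d$ is the second bound. ∎

### 6.2 Proofs of the upper bounds

We use the units of Section 2 and work on the event $\Omega$ of Lemma 2, with its constants $K$ and $\varepsilon=10^{-3}/r$. Let $C_1$ be the constant of Proposition 2, and set
$$\gamma=10^{-2},\qquad\eta=10^{-6},\qquad K_1=(400K+9C_1)\,\eta^{-r}.$$
We take $\delta_0\le\varepsilon$. Since $\tau=K_1\sqrt d/L$, we may take $d_0$ so large that $L\ge4$ and $\sqrt p\,\tau\le\varepsilon\lambda_1$.

**Proof of Proposition 1.** Let $y\in\mathcal Y$ with $\|y\|\le2L^{\nu/2-1}$, and let $\|\alpha\|=1$. By (N2) and (N4),
$$\big|Q(\alpha,y)-\|T^*[\alpha]y\|^2\big|\le2K\|T^*[\alpha]y\|\,\|y\|+K\sqrt d\,\|y\|^2\le\tfrac12\|T^*[\alpha]y\|^2+\tau^2.\tag{18}$$
The Gram matrix of the $a_j\otimes u_j$ is within $\delta$ of $I_r$, by the Schur product theorem. Hence
$$F(y):=\sum_i\|T^*[f_i]y\|^2\in[1-\delta,1+\delta]\cdot\sum_j\lambda_j^2(v_j^\top y)^2.$$
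If $F(y)\le7\lambda_1^2$, then $\lambda_j|v_j^\top y|\le3\lambda_1$ for all $j$. Also $|u_j^\top x_0|\le2\varepsilon$ for $j\ge2$. With (N3), this gives
$$\big\|T^{(r)}(x_0,y)-\lambda_1(u_1^\top x_0)(v_1^\top y)\,a_1\big\|\le6r\varepsilon\lambda_1+K\|y\|\le0.01\lambda_1.\tag{19}$$

Assume (8). Its third condition and (18) give $F(y)\le7\lambda_1^2$. Its second condition and (19) give $|v_1^\top y|\ge1/3$. Its fourth condition and (18) give
$$(1-\delta)\lambda_1^2(\alpha^\top a_1)^2(v_1^\top y)^2\le\|T^*[\alpha]y\|^2\le8\tau^2.$$
This proves the first assertion. The case with the long modes exchanged is identical.

Assume (10). Then $F(y)\le1.3\lambda_1^2$ and $v_1^\top y\ge0.9$. Now (18) and (19) give all the conditions in (8). ∎

**Proof of Proposition 2.** Write $\widehat a=\widehat a^{\rm rk}$. The vector $a_1$ is feasible in (9), and by (N3) its criterion value is at most $K$. So for every unit $\alpha\perp\widehat a$,
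$$B^{-1}\min_j\lambda_j|\alpha^\top a_j|\le\sigma_r\big(P_{\mathcal X}T^*[\alpha]P_{\mathcal Y}\big)\le2K.$$
If $\alpha$ is uniform on the unit sphere of $\widehat a^\perp$, then $\alpha^\top a_j$ is distributed as $\Delta(\widehat a,a_j)$ times one coordinate of a uniform unit vector in $\mathbb R^{p-1}$. By a union bound, some such $\alpha$ satisfies $|\alpha^\top a_j|\ge c_1\Delta(\widehat a,a_j)$ for all $j$, where $c_1=c_1(p,r)>0$. Thus
$$\min_j\lambda_j\,\Delta(\widehat a,a_j)\le2KB/c_1.$$
For $j\ge2$, we have $\Delta(\widehat a,a_j)\ge1/(2r)-1/(8r)-\varepsilon\ge1/(4r)$. With $C_1=9rK/c_1$, condition (11) forces the minimum to occur at $j=1$. ∎

**Proof of Proposition 3.**

**Step 1 (A spectral gap).** Let $M=T^*[\alpha]$. It has at most $r-1$ nonzero singular values, so one of the intervals $(\eta^{i+1}\tau,\eta^i\tau]$, $0\le i<r$, contains none of them. Put $h=\eta^i\tau$. Split the SVD as $M=M_1+M_2$, where the nonzero singular values of $M_1$ exceed $h$ and $\|M_2\|\le\eta h$. Note that
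$$\eta h\ge(400K+9C_1)L^{\nu-1}.\tag{20}$$

Let $P$ project onto $\mathrm{col}(M_1)+\mathbb Ru_1$, and let $P'$ project onto $\mathrm{row}(M_1)+\mathbb Rv_1$. Since $\alpha\perp a_1$, we have $\mathrm{col}(M_1)\subseteq\mathrm{span}(u_2,\dots,u_r)$. The projection of $u_1$ onto $\mathrm{col}(M_1)$ therefore has norm at most $2\delta$. The same holds for $v_1$ and $\mathrm{row}(M_1)$.

Say that *stage $t$ is reached* if there are subspaces $X\subseteq\mathcal X_t$ and $Y\subseteq\mathcal Y_t$ of dimension $t+1$ such that, for all $x\in X$ and $y\in Y$,
$$\begin{aligned}\|x\|&\le2L^t\|Px\|,&\|(P_U-P)x\|&\le\gamma\|Px\|,\\ \|y\|&\le2L^t\|P'y\|,&\|(P_V-P')y\|&\le\gamma\|P'y\|.\end{aligned}\tag{21}$$
Stage $0$ is reached by (N5). We *stop* at stage $t$ if $\|M_1y\|<\gamma h\|P'y\|$ for some $y\in Y$, or $\|M_1^\top x\|<\gamma h\|Px\|$ for some $x\in X$. If stage $t=\mathrm{rank}\,M_1$ is reached, we stop there, because $Y$ then contains a nonzero vector in the kernel of $M_1$.

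**Step 2 (If we do not stop, the next stage is reached).** Here $t<\mathrm{rank}\,M_1\le s$. For $b\in\mathbb R$ and $y\in Y$, put
$$x=bx_0+T^{(t+1)}[\alpha]y\in\mathcal X_{t+1},\qquad\rho=|b|+\|M_1y\|.$$
Then $\|P'y\|\le\rho/(\gamma h)$, and $\rho>0$ unless $(b,y)=0$. By (N2), (N5), (20) and (21),
$$\|P_Ux-bu_1-M_1y\|\le\varepsilon|b|+(2\eta h+2KL^t)\|P'y\|\le(\varepsilon+3\eta/\gamma)\rho\le\rho/1000.$$
The vector $bu_1+M_1y$ lies in the range of $P$, and its squared norm is at least $(1-2\delta)\rho^2/2$. Hence $\|Px\|\ge\rho/2$ and $\|(P_U-P)x\|\le\gamma\|Px\|$. In particular, the map $(b,y)\mapsto x$ is injective, and its range has dimension $t+2$.

By (N1), (20) and $\sqrt d=L^\nu$,
$$\|x\|\le2\rho+K\sqrt d\,\|y\|\le2\rho+\frac{2KL^{\nu+t}}{\gamma h}\rho\le\Big(2+\frac{L^{t+1}}2\Big)\rho\le2L^{t+1}\|Px\|.$$
The symmetric construction gives the new subspace of $\mathcal Y_{t+1}$.

**Step 3 (Stopping).** We therefore stop at some $t\le\mathrm{rank}\,M_1\le s$. By symmetry, suppose that $y\in Y$ causes the stop, and normalize it so that $\|P'y\|=1$. Its projection onto $\mathrm{row}(M_1)$ has norm at most $\gamma$. So $P'y$ and $v_1$ are both close to the line in the range of $P'$ that is orthogonal to $\mathrm{row}(M_1)$. After changing the sign of $y$ if necessary,
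$$\|P_Vy-v_1\|\le\gamma+\sqrt2(\gamma+2\delta)\le\tfrac1{10},\qquad\|My\|\le(\gamma+2\eta)h\le\tau,\qquad\|y\|\le2L^t.$$
If $t\le\nu/2-1$, then (10) holds and $\alpha$ is certified.

Otherwise $\nu=2s+1$ and $t=\mathrm{rank}\,M_1=s=r-1$. Then $P=P_U$, and $P_U$ maps $X$ onto $\mathrm{col}(U)$. For $u=P_Ux$ with $x\in X$,
$$\|u\|^2=u^\top x\le\|P_{\mathcal X}u\|\cdot2L^{r-1}\|u\|.$$
So $\sigma_r(P_{\mathcal X}U)\ge L^{1-r}/3$, and likewise for $P_{\mathcal Y}V$. As $2(r-1)=\nu-1$, this is the first part of (11).

Deleting the $j$-th CP term from $M$, for any $j\ge2$, leaves a matrix of rank at most $r-2$. Thus $\lambda_j\ge\sigma_{r-1}(M)>h\ge9C_1L^{\nu-1}$, which gives the second part. ∎

**Proof of Theorem 2.** If Algorithm 1 returns in step 2, the certified vectors form a basis of $\widehat a^\perp$. Proposition 1 gives
$$\Delta(\widehat a,a_1)=\|P_{\widehat a^\perp}a_1\|\le(4pr)^{p/2}\cdot9\sqrt p\,\tau/\lambda_1.$$
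Otherwise one of the vectors in Lemma 3 is not certified. Propositions 3 and 2 then give $\Delta(\widehat a,a_1)\le9C_1L^{\nu-1}/\lambda_1$. Undoing the rescaling proves the upper bound. Theorem 1 gives the matching lower bound. ∎

**Proof of Theorem 3.** For $k=2,3$, the matrix $\mathrm{mat}_k(T^*)$ has rank $r$, and its $r$-th singular value is at least $(1-\delta)\min_j\lambda_j$. For large $C_0$, (N1) and Wedin's (1972) theorem give $\sigma_r(P_{\mathcal X}U)\ge1/2$ and $\sigma_r(P_{\mathcal Y}V)\ge1/2$. Apply Proposition 2 with $B=4$. Theorem 1 gives the matching lower bound. ∎

**Proof of Theorem 4(ii).** Let $\widetilde T$ be a least squares approximation of $T^{(0)}$ among tensors whose multilinear ranks are all at most $r$. Then
$$\|\widetilde T-T^*\|_{\rm F}^2\le2\langle\Psi^{(0)},\widetilde T-T^*\rangle.$$
The difference $\widetilde T-T^*$ is a combination of at most $(2r)^N$ orthonormal rank-one tensors. Its Frobenius norm is therefore at most $2(2r)^{N/2}$ times the tensor spectral norm of $\Psi^{(0)}$. The latter is at most $C\sqrt d$ with probability tending to one (Han and Zhang, 2023, proof of Theorem 6).

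Merge modes $3,\dots,N$. This preserves (5), by the Schur product theorem. Run Algorithm 2 with $\widetilde T$ in place of $T^{(0)}$. The proof of Theorem 3 uses only (N1) for the initial tensor, its consequence (N5), and (N3). All three hold here. ∎

### 6.3 Technical lemmas

**Lemma 1.** *Let $z_1,\dots,z_k\in\mathbb R^d$ be jointly Gaussian and centered, each with covariance at most $I/d$, and let $z'$ be an independent copy. Let $m_1,\dots,m_k$ be fixed vectors of norm at most one, and put*
$$\zeta=\max_{i,j}\max\{|z_i^\top z_j'|,\ |z_i^\top m_j|,\ |z_i'^\top m_j|\}.$$
*Let $\xi=\xi(z)$ and $\xi'=\xi(z')$ be tensors such that $|\langle\xi,\xi'\rangle|\le\theta(1+d\zeta^2)$ whenever all $z_i,z_i'$ have norm at most $2$. Let $W$ be independent of $z$, with i.i.d. $N(0,\varsigma)$ entries. If $\theta$ is small and $d$ is large in terms of $k,\varsigma$, the laws of $\xi+W$ and $W$ are within $1/20$ in total variation.*

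**Proof.** Condition $z$ on $\max_i\|z_i\|\le2$, and likewise $z'$. This changes the law of $\xi+W$ by at most $ke^{-d/2}$ in total variation. Under the conditioned laws, Gaussian tails and a union bound give $\mathbb P(\sqrt d\,\zeta>t)\le Ce^{-t^2/8}$. The chi-square divergence of the conditioned mixture from the law of $W$ is
$$\mathbb E\,e^{\langle\xi,\xi'\rangle/\varsigma}-1\le\mathbb E\,e^{\theta(1+d\zeta^2)/\varsigma}-1\le C\theta.$$
Total variation is at most half the square root of this divergence. ∎

**Lemma 2.** *Let $\varepsilon=10^{-3}/r$. There are $K=K(p,r)\ge1$ and an event $\Omega$ of probability at least $3/4$ on which the following hold for all unit $\alpha$, and also with the long modes exchanged.*

- *(N1) $\|\mathrm{mat}_2(\Psi^{(t)})\|\le K\sqrt d$ for $0\le t\le r$.*
- *(N2) $\|P_U\Psi^{(t+1)}[\alpha]P_{\mathcal Y_t}\|\le K$ for $0\le t<r$.*
- *(N3) $\|P_{\mathcal X}\Psi^{(r)}[\alpha]P_{\mathcal Y}\|\le K$, for the spaces of either algorithm.*
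- *(N4) $\big|\|\Psi^{(r)}[\alpha]y\|^2-d\|y\|^2\big|\le K\sqrt d\,\|y\|^2$ for $y\in\mathcal Y_{r-1}$.*
- *(N5) After a choice of the signs of $a_1,u_1,v_1$ that preserves their product, $\|x_0-u_1\|$, $\|y_0-v_1\|$, $|\widehat\lambda/\lambda_1-1|$ and $\Delta(\widehat a^{(0)},a_1)$ are all at most $\varepsilon$.*

**Proof.** A $d\times pd$ standard Gaussian matrix has expected norm at most $\sqrt d+\sqrt{pd}$. This and Markov's inequality give (N1).

In (N2) and (N3), the subspaces have bounded dimension and are independent of the noise that they compress. The compressed tensor has boundedly many standard Gaussian coordinates, so Markov's inequality applies again.

For (N4), take coordinates in $\mathcal Y_{r-1}$ and write $\Psi^{(r)}[\alpha]y=Z(\alpha\otimes y)$. The matrix $Z$ is standard Gaussian with $d$ rows and boundedly many columns, so $\mathbb E\|Z^\top Z-dI\|_{\rm F}^2\le Cd$.

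For (N5), write $\mathrm{mat}_2(T^*)=U\,\mathrm{diag}(\lambda_j)\,W^\top$, where $W$ has columns $\mathrm{vec}(a_j\otimes v_j)$. Both $U$ and $W$ are within $\delta$ of their orthonormal polar factors. As in Han and Zhang (2023, Proposition 5), replacing them by these factors changes the matrix by at most $3\delta\lambda_1$. The top singular gap of the new matrix is at least $\lambda_1/2$.

Wedin's theorem and (N1) now bound $\|x_0-u_1\|$, and likewise $\|y_0-v_1\|$, by $C(\delta+K\sqrt d/\lambda_1)$ with $C=C(p,r)$. Substituting in $T^{(0)}(x_0,y_0)$ gives a bound of the same form for $\|\widehat\lambda\widehat a^{(0)}/\lambda_1-a_1\|$. Choose $\delta_0$ small and $C_0$ large. ∎

**Lemma 3.** *There are unit vectors $\alpha_1,\dots,\alpha_{p-1}\perp a_1$ with $\mathrm{rank}\,T^*[\alpha_i]\le s$ and $\sigma_{p-1}(\alpha_1,\dots,\alpha_{p-1})\ge(4pr)^{-p/2}$.*

**Proof.** Select columns of $A$ one at a time, starting with $a_1$. While fewer than $m$ are selected, some unit $z\in\mathrm{col}(A)$ is orthogonal to all of them. Since $\|A^\top z\|\ge1/2$, some column is at distance at least $1/(2\sqrt r)$ from their span. Select it.

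Complete the $m$ selected columns by an orthonormal basis of $\mathrm{col}(A)^\perp$. The resulting $p\times p$ matrix $\bar A$ has $\|\bar A\|\le\sqrt p$ and $|\det\bar A|\ge(4r)^{-p/2}$. Its condition number is therefore at most $(4pr)^{p/2}$.

Take the normalized rows $2,\dots,p$ of $\bar A^{-1}$. They satisfy the singular value bound. Each is orthogonal to at least $m-1$ columns of $A$, including $a_1$. So $T^*[\alpha_i]$ has at most $r-m+1=s$ nonzero terms. ∎

## References

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Auddy, A. and Yuan, M. (2020). Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *Conference on Learning Theory*.

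Golub, G. H. and Meurant, G. (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

Han, Y. and Zhang, C.-H. (2023). Tensor principal component analysis in high dimensional CP models. *IEEE Trans. Inform. Theory* 69. arXiv:2108.04428.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46.

Tang, R., Chhor, J., Klopp, O. and Zhang, A. R. (2025). Revisit CP tensor decomposition: Statistical optimality and fast convergence. Preprint.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

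Xu, K. and Han, Y. (2025). Guaranteed noisy CP tensor recovery via Riemannian optimization on the Segre manifold. arXiv:2510.00569.

Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
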